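# A SHORT PROOF OF SUPERLINEAR CONVERGENCE FOR RIEMANNIAN BFGS WITH ISOMETRIC TRANSPORT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Ring and Wirth on superlinear convergence of the BFGS method on Riemannian manifolds of finite or infinite dimension. The setting is theirs: uniformly convex pullbacks of the objective, Lipschitz Hessians and equicontinuous retraction derivatives near the minimizer, consistent isometric transports, and Wolfe steps that prefer unit length. We identify all tangent spaces along the iteration and derive the Dennis–Moré condition from Pythagoras' theorem. Their nuclear norm conditions on the transports and on the initial Hessian error are thereby relaxed to operator norm bounds and compactness. The Armijo parameter must satisfy $c_1<\frac12$. An example shows that the theorem is false at the endpoint $c_1=\frac12$, which the original statement includes.

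**Key words.** Riemannian optimization, BFGS quasi-Newton, superlinear convergence, compact operators

**AMS subject classifications.** 90C48, 90C53, 65K05

## 1. Introduction.

Quasi-Newton methods minimize a function $f$ by building a model of its Hessian from gradient differences. If $f$ lives on a Riemannian manifold $\mathcal M$, the model has to be carried to a new tangent space after every step. The errors caused by this transport are the main obstacle in the convergence analysis.

Gabay [5] formulated a BFGS method with geodesics and parallel transport, and general retractions and transports were admitted in [1, 15]. Ring and Wirth [16] proved superlinear convergence on Hilbert manifolds. They adapt the trace–determinant argument of Byrd and Nocedal [3] to Fredholm determinants. Since each transport perturbs the trace and the determinant, they need a further recursion for the nuclear norm of the Hessian error, followed by estimates of nested sums. They leave open whether their nuclear norm condition on the transports can be relaxed. Huang, Gallivan, and Absil [9, 10] analyzed other variants of the method in finite dimensions, and Yang [18] recently treated a safeguarded variant on products of spheres. In $\mathbb R^n$, Jin, Jiang, and Mokhtari [11] obtained explicit global rates from the trace–determinant potential.

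Our aim is a simpler proof of the main theorem of [16], which is Corollary 3.19 there (we use the numbering of the preprint). It rests on three observations.

1. If the tangent spaces are identified through the transports themselves, the Hessian models obey the flat BFGS recursion exactly. The whole effect of the transports is to replace $\nabla^2f(x^*)$ by a single limit operator $G$.
2. Up to summable errors, an update multiplies the error of the inverse model on both sides by an orthogonal projection. Pythagoras' theorem and compactness then give the Dennis–Moré condition [4].
3. The distance to the minimizer is controlled by the gradient, so no bi-Lipschitz estimate for the retractions is required.

No trace class operators or Fredholm determinants occur. Traces and determinants of finite matrices are used once, for the linear rate. The result, Theorem 3.9, keeps the convexity, regularity, and isometry assumptions of [16], but needs only compactness and operator norm bounds where [16] uses the nuclear norm. We exclude the value $c_1=\frac12$ of the Armijo parameter, for which the original statement fails.

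Several ingredients have a history. Savas and Lim [17] and Huang, Absil, and Gallivan [8] use moving bases to make the transport trivial in implementations. Our angle estimate is that of Powell [14] and Byrd and Nocedal [3], combined with the inequality of arithmetic and geometric means as in [11]. Summable deterioration of the model goes back to [2], and the projection structure of the update is exploited in [6]. In flat Hilbert space, superlinear convergence of secant methods under a compact initial error is due to Griewank [7]. Kelley and Sachs [12] proved it for Broyden's method by passing from weak to strong convergence, and Lemma 3.6 applies this idea to the inverse BFGS update. Our contribution is the reduction of the manifold theorem to two such flat statements, with short direct proofs of both.

Section 2 fixes the notation. Section 3 states the method and the assumptions, and proves linear convergence in section 3.1 and superlinear convergence in section 3.2. Section 4 contains two counterexamples. The textbook update formulae are verified in the appendix.

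## 2. Notations.

As in [16], $\mathcal M$ is a geodesically complete Riemannian manifold modeled on a real Hilbert space, in which any two points are joined by a shortest geodesic. The function $f:\mathcal M\to\mathbb R$ is twice continuously differentiable. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for all inner products and norms, and $(a\otimes b)v=\langle b,v\rangle a$. Operators carry the operator norm, and the symbols $O$ and $o$ refer to $k\to\infty$. An operator is called *coercive* if it is bounded, self-adjoint, and bounded below by a positive multiple of $\mathrm{id}$.

A retraction at $x$ is a smooth map $R:T_x\mathcal M\to\mathcal M$ with $R(0)=x$ and $\mathrm DR(0)=\mathrm{id}$. For $z=R(v)$ the chain rule gives

$$\nabla(f\circ R)(v)=\mathrm DR(v)^*\nabla f(z),\tag{2.1}$$

$$\nabla^2(f\circ R)(v)=\mathrm DR(v)^*\nabla^2f(z)\,\mathrm DR(v)\quad\text{if }\nabla f(z)=0.\tag{2.2}$$

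A function $\phi$ on a Hilbert space is *uniformly convex on a set* $S$, with constants $0<m\le M$, if $S$ is convex and $m\,\mathrm{id}\le\nabla^2\phi\le M\,\mathrm{id}$ on $S$. Convexity of $S$ is implicit in [16], where the Hessian bounds are integrated along segments. It cannot be omitted (Example 4.2).

For coercive $B$ and $\langle y,s\rangle>0$, the BFGS update is

$$\mathcal U(B,s,y)=B-\frac{Bs\otimes Bs}{\langle Bs,s\rangle}+\frac{y\otimes y}{\langle y,s\rangle}.$$

A *BFGS sequence* is a sequence $(B_k,s_k,y_k)$ in one fixed Hilbert space with $B_0$ coercive, $\langle y_k,s_k\rangle>0$, and $B_{k+1}=\mathcal U(B_k,s_k,y_k)$.

## 3. BFGS descent with isometric transport.

We study the following method from [16].

**ALGORITHM 3.1 (Riemannian BFGS descent).**

> **Input:** $f$, $x_0\in\mathcal M$, coercive $B_0$ on $T_{x_0}\mathcal M$, $0<c_1<c_2<1$, $k=0$
>
> **while** $g_k:=\nabla f(x_k)\ne0$
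>
> - choose a retraction $R_k$ at $x_k$ and set $f_k=f\circ R_k$, $p_k=-B_k^{-1}g_k$
> - choose $\alpha_k>0$ such that $s_k=\alpha_kp_k$ satisfies (3.1)
> - set $x_{k+1}=R_k(s_k)$ and $y_k=\nabla f_k(s_k)-g_k$
> - choose an isometric isomorphism $T_k:T_{x_k}\mathcal M\to T_{x_{k+1}}\mathcal M$
> - define $B_{k+1}$ by $T_k^*B_{k+1}T_k=\mathcal U(B_k,s_k,y_k)$ and increase $k$ by one

Here (3.1) stands for the Wolfe conditions

$$f_k(s_k)\le f_k(0)+c_1\langle g_k,s_k\rangle,\tag{3.1a}$$

$$\langle\nabla f_k(s_k),s_k\rangle\ge c_2\langle g_k,s_k\rangle.\tag{3.1b}$$

**LEMMA 3.2 (Update formulae, e.g. [13, Ch. 6]).** *If $B$ is coercive and $\langle y,s\rangle>0$, then $B_+=\mathcal U(B,s,y)$ is coercive and*

$$B_+^{-1}=V^*B^{-1}V+\frac{s\otimes s}{\langle y,s\rangle},\qquad V=\mathrm{id}-\frac{y\otimes s}{\langle y,s\rangle}.\tag{3.2}$$

*In finite dimensions, $\det B_+=\det B\cdot\langle y,s\rangle/\langle Bs,s\rangle$.*

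The proof is in the appendix. If $B_k$ is coercive, then $\langle g_k,s_k\rangle<0$, and (3.1b) gives $\langle y_k,s_k\rangle>0$. Hence all $B_k$ are coercive and $f(x_k)$ decreases. We consider a run that does not terminate.

For a point $x^*\in\mathcal M$ put $d_k=\operatorname{dist}(x_k,x^*)$. The assumptions are as follows.

**(A1)** The point $x^*$ is stationary and $f(x^*)\le f(x_0)$. The function $f\circ\exp_{x^*}$ and all $f_k$ are uniformly convex on their $f(x_0)$-sublevel sets, with common constants $m,M$.

**(A2)** There are a neighborhood $U$ of $x^*$ and $L>0$ such that $\nabla^2f_k$ is $L$-Lipschitz on $R_k^{-1}(U)$ whenever $x_k\in U$. For these $k$ the derivatives $\mathrm DR_k$ are equicontinuous at $0$: uniformly in $k$, $\|\mathrm DR_k(v)-P_{k,v}\|\to0$ as $v\to0$, where $P_{k,v}$ is parallel transport along the shortest geodesic from $x_k$ to $R_k(v)$.

**(A3)** There are isomorphisms $T_{*,k}:T_{x^*}\mathcal M\to T_{x_k}\mathcal M$ with $\|T_{*,k}\|$ and $\|T_{*,k}^{-1}\|$ uniformly bounded, and $c>0$, such that for large $k$

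$$\|\mathrm DR_k(v_k)T_{*,k}-\mathrm{id}\|,\ \|K_k\|\le c\max\{d_k,d_{k+1}\}.$$

Here $K_k=T_{*,k+1}^{-1}T_kT_{*,k}-\mathrm{id}$ and $v_k=R_k^{-1}(x^*)$, which is well defined for large $k$ by Lemma 3.7.

**(A4)** The operator $T_{*,0}^*B_0T_{*,0}-\nabla^2f(x^*)$ and all $K_k$ are compact.

Ring and Wirth require the bound on $K_k$ in the nuclear norm, and they require $T_{*,0}^*B_0T_{*,0}-\nabla^2f(x^*)$ to be nuclear. Their hypotheses therefore imply ours.

We now remove the transports. Put $\mathcal H=T_{x_0}\mathcal M$ and identify $T_{x_k}\mathcal M$ with $\mathcal H$ through the isometry

$$\Phi_k=T_{k-1}\cdots T_0,\qquad\Phi_0=\mathrm{id}.$$

This preserves the algorithm and the assumptions, and it turns every $T_k$ into the identity. From now on the $f_k$ are functions on $\mathcal H$, and **$(B_k,s_k,y_k)$ is a BFGS sequence in $\mathcal H$.**

### 3.1. Linear convergence.

Let $\theta_k$ be the angle between $s_k$ and $B_ks_k$. In Algorithm 3.1 this is the angle between $s_k$ and $-g_k$.

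**LEMMA 3.3 (Average angle).** *Let a BFGS sequence satisfy $m\|s_k\|^2\le\langle y_k,s_k\rangle$ and $\|y_k\|^2\le M\langle y_k,s_k\rangle$ with $m,M>0$. Then there is $\kappa>0$ such that $\sum_{k<n}\cos^2\theta_k\ge\kappa n$ for all $n$.*

*Proof.* Fix $n\ge1$ and let $\Pi$ be the orthogonal projection onto $X=\operatorname{span}\{s_k,y_k,B_ks_k:k<n\}$. The coercive operators $\bar B_k=\Pi B_k|_X$ satisfy $\bar B_ks_k=B_ks_k$ and $\bar B_{k+1}=\mathcal U(\bar B_k,s_k,y_k)$ for $k<n$.

The number $\psi_k=\operatorname{tr}\bar B_k-\log\det\bar B_k$ is the sum of $\lambda-\log\lambda$ over the eigenvalues of $\bar B_k$. Thus $\psi_n\ge0$ and $\psi_0\le3nb$, where $b$ is the maximum of $\lambda-\log\lambda$ on $[\|B_0^{-1}\|^{-1},\|B_0\|]$. With $a_k=\|B_ks_k\|^2/\langle B_ks_k,s_k\rangle$, Lemma 3.2 and $a_k\ge\log a_k$ give

$$\psi_{k+1}-\psi_k=\frac{\|y_k\|^2}{\langle y_k,s_k\rangle}-a_k-\log\frac{\langle y_k,s_k\rangle}{\langle B_ks_k,s_k\rangle}\le M-\log m+\log\cos^2\theta_k .$$

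Summing over $k<n$, we see that the geometric mean of the $\cos^2\theta_k$ is at least $\kappa=me^{-M-3b}$. So is their arithmetic mean. ∎

**PROPOSITION 3.4 (Linear rate).** *Under (A1), $x^*$ minimizes $f$, and there is $0<\rho<1$ such that*

$$f(x_k)-f(x^*)\le\rho^{2k}\big(f(x_0)-f(x^*)\big),\qquad d_k\le\sqrt{M/m}\,\rho^kd_0 .$$

*Proof.* Let $f(x)\le f(x_0)$ and $d=\operatorname{dist}(x,x^*)$. Along a shortest unit speed geodesic from $x^*$ to $x$, the function $f$ has initial slope $0$ and second derivative in $[m,M]$. Hence

$$\tfrac m2d^2\le f(x)-f(x^*)\le\tfrac M2d^2,\qquad md\le\|\nabla f(x)\|.\tag{3.3}$$

In particular, $x^*$ is a global minimizer, and $\Delta_k=f(x_k)-f(x^*)$ satisfies $\|g_k\|^2\ge2m^2\Delta_k/M$.

We have $y_k=G_ks_k$ with $G_k=\int_0^1\nabla^2f_k(ts_k)\,\mathrm dt$, and $m\,\mathrm{id}\le G_k\le M\,\mathrm{id}$ by (A1). So Lemma 3.3 applies. Moreover, (3.1b) gives

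$$M\|s_k\|^2\ge\langle y_k,s_k\rangle\ge(1-c_2)\|g_k\|\|s_k\|\cos\theta_k.$$

Inserting this lower bound on $\|s_k\|$ into (3.1a) yields

$$\Delta_k-\Delta_{k+1}\ge\frac{c_1(1-c_2)}M\|g_k\|^2\cos^2\theta_k\ge\eta\,\Delta_k\cos^2\theta_k,\qquad\eta=\frac{2c_1(1-c_2)m^2}{M^2}.$$

Therefore $\Delta_n\le\Delta_0\exp(-\eta\sum_{k<n}\cos^2\theta_k)\le\Delta_0e^{-\eta\kappa n}$. Take $\rho=e^{-\eta\kappa/2}$. The bound on $d_k$ follows from (3.3). ∎

*REMARK 3.5.* Proposition 3.15 of [16] makes no assumption on $f\circ\exp_{x^*}$, and its proof uses instead that the minimizer lies in the range of each $R_k$. In that case uniform convexity of $f_k$ gives $\|g_k\|^2\ge2m\Delta_k$ directly, and the argument above again yields the linear rate for $\Delta_k$.

### 3.2. Superlinear convergence.

The core of the proof is the following statement about flat sequences.

**LEMMA 3.6 (Dennis–Moré condition).** *Consider a BFGS sequence and a coercive operator $G$. If $B_0-G$ is compact and $\sum_k\|y_k-Gs_k\|/\|s_k\|<\infty$, then $(B_k-G)s_k=o(\|s_k\|)$.*

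*Proof.* Passing to $G^{-1/2}B_kG^{-1/2}$, $G^{1/2}s_k$, $G^{-1/2}y_k$, we may assume $G=\mathrm{id}$. Scaling $s_k$ and $y_k$ by a common factor does not change the update, so we may also assume $\|s_k\|=1$. Then $\varepsilon_k=\|y_k-s_k\|$ is summable. Let $Q_k=\mathrm{id}-s_k\otimes s_k$ be the orthogonal projection onto $s_k^\perp$. The operators $V_k$ from (3.2) satisfy

$$V_k=Q_k+O(\varepsilon_k),\qquad N_k:=V_k^*V_k+\frac{s_k\otimes s_k}{\langle y_k,s_k\rangle}=\mathrm{id}+O(\varepsilon_k).$$

With $\lambda_k=\max\{\|B_k\|,\|B_k^{-1}\|\}\ge1$, formula (3.2) gives $\lambda_k^{-1}N_k\le B_{k+1}^{-1}\le\lambda_kN_k$. Hence $\lambda_{k+1}\le(1+O(\varepsilon_k))\lambda_k$, and the $\lambda_k$ are bounded.

The errors $E_k=B_k^{-1}-\mathrm{id}=-B_k^{-1}(B_k-\mathrm{id})$ are thus uniformly bounded. They are compact because $B_k-B_0$ has finite rank. By (3.2),

$$E_{k+1}=V_k^*E_kV_k+N_k-\mathrm{id}=Q_kE_kQ_k+O(\varepsilon_k).$$

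Fix a large $j$ and put $W_k=Q_{k-1}\cdots Q_j$ for $k>j$. Projections have norm at most one, so $\|E_k-W_kE_jW_k^*\|\le C\sum_{i\ge j}\varepsilon_i$ with $C$ independent of $j$ and $k$. Consequently

$$\|E_ks_k\|\le\|E_jW_k^*s_k\|+C\sum_{i\ge j}\varepsilon_i.\tag{3.4}$$

For every vector $v$, Pythagoras' theorem gives

$$\langle v,W_k^*s_k\rangle^2=\langle W_kv,s_k\rangle^2=\|W_kv\|^2-\|W_{k+1}v\|^2 ,$$

which tends to zero because $\|W_kv\|$ is nonincreasing. So $W_k^*s_k$ tends to zero weakly, and the compact operator $E_j$ maps it to a sequence that tends to zero in norm. Letting first $k\to\infty$ and then $j\to\infty$ in (3.4), we obtain $E_ks_k\to0$. Finally, $(B_k-\mathrm{id})s_k=-B_kE_ks_k\to0$. ∎

To find the operator $G$ for Algorithm 3.1, we first locate $x^*$ in the retraction coordinates.

**LEMMA 3.7 (Retractions near the minimizer).** *Assume (A1) and (A2). There is $r>0$ such that, for large $k$, $\nabla^2f_k$ is $L$-Lipschitz on the ball $\|v\|\le r$ and*

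$$\|\nabla f(R_k(v))\|\le2\|\nabla f_k(v)\|\qquad\text{for }\|v\|\le r.\tag{3.5}$$

*For large $k$ the point $x^*$ has a unique preimage $v_k$ under $R_k$, and $\|v_k\|,\|s_k\|,\|g_k\|=O(d_k)$.*

*Proof.* Choose $r$ so that $U$ contains the ball of radius $2r$ about $x^*$, and so that $\|\mathrm DR_k(v)-P_{k,v}\|\le\frac12$ for $\|v\|\le r$ and $x_k\in U$. By Proposition 3.4, $d_k<r/2$ for large $k$. Since $\|\mathrm DR_k(v)\|\le\frac32$, the ball $\|v\|\le r$ is then mapped into $U$, which gives the Lipschitz bound. Since $P_{k,v}^*$ is an isometry, (2.1) gives (3.5).

The function $f_k$ is uniformly convex on its closed sublevel set, so it has a unique global minimizer $v_k$. For $v=0$ and for $v=s_k$, (3.3) yields

$$\tfrac m2\|v-v_k\|^2\le f_k(v)-f_k(v_k)\le f(x_k)-f(x^*)\le\tfrac M2d_k^2 .$$

Thus $v_k$ and $s_k$ are $O(d_k)$, and so is $g_k=\nabla f_k(0)-\nabla f_k(v_k)$. For large $k$, (3.5) shows that $R_k(v_k)$ is stationary, and therefore $R_k(v_k)=x^*$ by (3.3). Any preimage of $x^*$ minimizes $f_k$ and hence equals $v_k$. ∎

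**PROPOSITION 3.8 (Limit Hessian).** *Under (A1)–(A4) there is a coercive operator $G$ on $\mathcal H$ such that $B_0-G$ is compact and, uniformly for $\|v\|\le r$,*

$$\|\nabla^2f_k(v)-G\|\le L\|v\|+O(\rho^k).\tag{3.6}$$

*Proof.* Put $A_k=T_{*,k}^{-1}:\mathcal H\to T_{x^*}\mathcal M$. Since $T_k=\mathrm{id}$, we have $A_{k+1}-A_k=K_kA_k$. These differences are compact, and they are $O(\rho^k)$ by (A3) and Proposition 3.4. Hence $A_k=A+O(\rho^k)$ for some $A$ with $A-A_0$ compact. Define

$$G=A^*\nabla^2f(x^*)A .$$

By (A4), $B_0-A_0^*\nabla^2f(x^*)A_0$ is compact, and hence so is $B_0-G$.

By (A3), $\mathrm DR_k(v_k)=A_k+O(\rho^k)=A+O(\rho^k)$, so (2.2) gives $\nabla^2f_k(v_k)=G+O(\rho^k)$. In particular $G\ge m\,\mathrm{id}$. Now (3.6) follows from the Lipschitz bound and $\|v_k\|=O(\rho^k)$. ∎

**THEOREM 3.9 (Superlinear rate).** *Consider Algorithm 3.1 under (A1)–(A4). Let $c_1<\frac12$, and let $\alpha_k=1$ whenever this choice satisfies (3.1). Then $x_k\to x^*$, $\alpha_k=1$ for large $k$, and*

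$$\lim_{k\to\infty}\frac{\operatorname{dist}(x_{k+1},x^*)}{\operatorname{dist}(x_k,x^*)}=0 .$$

*The same limit holds under (A1)–(A4) for arbitrary $0<c_1<c_2<1$, provided that $\alpha_k\to1$.*

*Proof.* Convergence is Proposition 3.4. Since $s_k=O(\rho^k)$, (3.6) gives $\|y_k-Gs_k\|=O(\rho^k)\|s_k\|$. So Lemma 3.6 applies, and

$$g_k+Gp_k=(G-B_k)p_k=o(\|p_k\|).$$

As $G$ is coercive, $\|p_k\|=O(\|g_k\|)=O(d_k)$. Integrating (3.6) along $p_k$, we obtain

$$\nabla f_k(tp_k)=(t-1)Gp_k+o(\|p_k\|)\qquad\text{uniformly for }t\in[0,2].\tag{3.7}$$

Put $q_k=\langle Gp_k,p_k\rangle\ge m\|p_k\|^2$. Testing (3.7) with $p_k$ at $t=0$, at $t=1$, and on average over $[0,1]$ gives

$$\frac{\langle g_k,p_k\rangle}{q_k}\to-1,\qquad\frac{\langle\nabla f_k(p_k),p_k\rangle}{q_k}\to0,\qquad\frac{f_k(p_k)-f_k(0)}{q_k}\to-\frac12 .$$

If $c_1<\frac12$, the unit step therefore satisfies (3.1) for large $k$. So $\alpha_k\to1$ in both cases of the theorem. By (3.3), (3.5), and (3.7),

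$$m\,d_{k+1}\le\|\nabla f(x_{k+1})\|\le2\|\nabla f_k(\alpha_kp_k)\|=o(\|p_k\|)=o(d_k).\qquad∎$$

*REMARK 3.10 (Non-isometric transport).* The theorem is now proved. We add that Lemma 3.6 also yields the auxiliary Proposition 3.18 of [16], with (A4) in place of its nuclear norm conditions. There the $T_k$ are arbitrary isomorphisms, and (A1)–(A3) are replaced by the following assumptions:

- $x^*$ is stationary, $\nabla^2f(x^*)$ is coercive, and the $T_{*,k}$ and their inverses are uniformly bounded;
- $\|K_k\|$ decays geometrically and $\sum_k\|T_{*,k}^*G_kT_{*,k}-\nabla^2f(x^*)\|<\infty$;
- $v_k$ exists for large $k$, $\mathrm DR_k(v_k)T_{*,k}\to\mathrm{id}$, and $\|\nabla^2f_k(v_k)-\nabla^2f_k(0)\|\to0$.

The conclusion is $g_k+\nabla^2f_k(0)p_k=o(\|p_k\|)$.

To see this, undo the identification and note that $(\Phi_k^*B_k\Phi_k,\Phi_k^{-1}s_k,\Phi_k^*y_k)$ is still a BFGS sequence. The isomorphisms $A_k=T_{*,k}^{-1}\Phi_k$ satisfy $A_{k+1}=(\mathrm{id}+K_k)A_k$. They therefore converge geometrically to an isomorphism $A$ with $A-A_0$ compact, and the $\Phi_k^{\pm1}$ are uniformly bounded. With $G=A^*\nabla^2f(x^*)A$, the operator $B_0-G$ is compact and $\sum_k\|\Phi_k^*G_k\Phi_k-G\|<\infty$. So Lemma 3.6 applies. Since $\Phi_k^*\nabla^2f_k(0)\Phi_k\to G$ by (2.2), the conclusion follows.

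## 4. Two counterexamples.

The following examples explain the two places where our wording differs from [16] without weakening a hypothesis. In both, $\mathcal M=\mathbb R$, $R_k(v)=x_k+v$, and $T_k=T_{*,k}=\mathrm{id}$.

*EXAMPLE 4.1 (The endpoint $c_1=\frac12$).* Let $f(0)=f'(0)=0$ and $f''(x)=\frac52-\frac12\tanh x$. Then $f''$ is strictly decreasing with values in $(2,3)$, and all hypotheses of [16, Cor. 3.19] on the data hold with $x^*=0$. Take $x_0=1$, $B_0=2$, $c_1=\frac12$, and $c_2=\frac34$. We claim that $x_k=2^{-k}$ is a run in which the unit step is never admissible.

For $k\ge1$, $B_k$ is the mean of $f''$ over $[x_k,x_{k-1}]$. Hence $B_k<f''$ on $(-\infty,x_k]$, and this also holds for $k=0$. Since $p_k<0$,

$$f(x_k+p_k)-f(x_k)>g_kp_k+\tfrac12B_kp_k^2=\tfrac12g_kp_k ,$$

so $\alpha_k=1$ violates (3.1a). On the other hand, $g_k\ge2x_k$ shows that $s_k=-x_k/2$ satisfies

$$f(x_k+s_k)-f(x_k)\le g_ks_k+\tfrac32s_k^2\le\tfrac12g_ks_k,\qquad f'(x_k/2)\le\tfrac32x_k\le\tfrac34g_k .$$

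These are the Wolfe conditions. The run converges only linearly.

*EXAMPLE 4.2 (Convexity of the sublevel sets).* Let $f(x)=(x^2-1)^2$ and let $x_0\ne1$ be close to $1$. The sublevel set consists of two intervals, on which $f''$ is bounded between positive constants. If uniform convexity meant only these Hessian bounds, the hypotheses would hold for both $x^*=1$ and $x^*=-1$. No sequence converges to both points.

## 5. Conclusion.

With isometric transports, the Riemannian BFGS update is a flat update in disguise. Under (A1)–(A4), the geometry affects only the operator that this update has to approximate, and it does so by a compact perturbation. Superlinear convergence then follows from a classical matrix inequality and an elementary property of products of projections. In particular, the nuclear norm bound questioned in [16] can be relaxed to an operator norm bound together with compactness. Whether isometry is needed for global convergence is not settled by our argument.

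## Appendix A. Proof of the update formulae.

*Proof of Lemma 3.2.* Let $B'=B-Bs\otimes Bs/\langle Bs,s\rangle$. Since $B's=0$, we have $B_+s=y$ and hence $B_+V^*=B'$. The range of $V$ is orthogonal to $s$, so $B'B^{-1}V=V$. Multiplying the right-hand side of (3.2) from the left by $B_+$ thus gives $V+y\otimes s/\langle y,s\rangle=\mathrm{id}$. Both factors are self-adjoint, so they are mutually inverse. The right-hand side of (3.2) is positive semidefinite and invertible. It is therefore coercive, and so is $B_+$.

In finite dimensions, take an orthonormal basis that begins with $s/\|s\|$. One step of Gaussian elimination leaves the same Schur complement $B'|_{s^\perp}$ for $B$ and for $B_+$. The pivots are $\langle Bs,s\rangle/\|s\|^2$ and $\langle y,s\rangle/\|s\|^2$, which gives the ratio of the determinants. ∎

## REFERENCES

[1] P.-A. Absil, R. Mahony, and R. Sepulchre. *Optimization algorithms on matrix manifolds*. Princeton University Press, 2008.

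[2] C. G. Broyden, J. E. Dennis, and J. J. Moré. On the local and superlinear convergence of quasi-Newton methods. *J. Inst. Math. Appl.*, 12:223–245, 1973.

[3] R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.*, 26:727–739, 1989.

[4] J. E. Dennis and J. J. Moré. A characterization of superlinear convergence and its application to quasi-Newton methods. *Math. Comp.*, 28:549–560, 1974.

[5] D. Gabay. Minimizing a differentiable function over a differential manifold. *J. Optim. Theory Appl.*, 37:177–219, 1982.

[6] R. M. Gower and P. Richtárik. Randomized quasi-Newton updates are linearly convergent matrix inversion algorithms. *SIAM J. Matrix Anal. Appl.*, 38:1380–1409, 2017.

[7] A. Griewank. The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces. *SIAM J. Numer. Anal.*, 24:684–705, 1987.

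[8] W. Huang, P.-A. Absil, and K. A. Gallivan. Intrinsic representation of tangent vectors and vector transports on matrix manifolds. *Numer. Math.*, 136:523–543, 2017.

[9] W. Huang, P.-A. Absil, and K. A. Gallivan. A Riemannian BFGS method without differentiated retraction for nonconvex optimization problems. *SIAM J. Optim.*, 28:470–495, 2018.

[10] W. Huang, K. A. Gallivan, and P.-A. Absil. A Broyden class of quasi-Newton methods for Riemannian optimization. *SIAM J. Optim.*, 25:1660–1685, 2015.

[11] Q. Jin, R. Jiang, and A. Mokhtari. Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search. arXiv:2404.16731, 2024.

[12] C. T. Kelley and E. W. Sachs. A new proof of superlinear convergence for Broyden's method in Hilbert space. *SIAM J. Optim.*, 1:146–150, 1991.

[13] J. Nocedal and S. J. Wright. *Numerical optimization*. Springer, second edition, 2006.

[14] M. J. D. Powell. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In *Nonlinear Programming*, SIAM–AMS Proc. 9, pages 53–72, 1976.

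[15] C. Qi, K. A. Gallivan, and P.-A. Absil. Riemannian BFGS algorithm with applications. In *Recent Advances in Optimization and its Applications in Engineering*, pages 183–192. Springer, 2010.

[16] W. Ring and B. Wirth. Optimization methods on Riemannian manifolds and their application to shape space. *SIAM J. Optim.*, 22:596–627, 2012.

[17] B. Savas and L.-H. Lim. Quasi-Newton methods on Grassmannians and multilinear approximations of tensors. *SIAM J. Sci. Comput.*, 32:3352–3393, 2010.

[18] Y. Yang. A robust Riemannian BFGS algorithm for minimizing the discrete logarithmic energy function. arXiv:2612.00778, 2026.
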